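\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\title[Optimal splitting methods with prescribed schedules]{Designing optimal splitting methods\\ with prescribed schedules:\\ Exact worst-case estimates from one semidefinite program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a finite sum of convex terms, each smooth, Lipschitz or merely closed, plus a known nonnegative multiple of the squared norm.
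A schedule fixes in advance which term is used in each of finitely many calls, whether the call is explicit (a gradient or subgradient) or implicit (a proximal step), and how it is delayed.
We assume that calls on the same term do not overlap and that implicit calls are not delayed, and we exclude one trivial case.
For every such schedule, the least dimension-free worst-case error in function value, measured against the best point of a given ball, equals the value of a small explicit semidefinite program.
When the value is finite, a solution of the program yields a fixed-step method that attains it.
In high dimension, no adaptive or randomized choice of query points and step sizes does better.
As applications, we solve the program for the proximal gradient schedule, with or without strong convexity, and find the asymptotic constant for cyclic proximal steps on equally smooth terms.
\end{abstract}

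\maketitle

\section{Introduction}

Ushiyama, Sato and Matsuo~\cite{USM23} proposed a framework in which an optimization method is designed together with its convergence estimate.
They identified two limitations: the estimates need not be tight, and splitting methods, which treat the terms of a sum one after another, do not fit.
This paper removes both limitations for methods built from explicit and implicit steps.
We first fix the setting, then review earlier work and state the contributions.

\subsection{Preliminaries and notation}

\subsubsection{Sums of convex functions}
We minimize
\begin{equation}\label{eq:F}
F(x)=\frac{\mu}{2}\nm{x}^2+\sum_{j=1}^m f_j(x),\qquad x\in\RR^d,
\end{equation}
starting from the origin. The number $\mu\ge0$ is known, and each term has one of three declared types.
\begin{itemize}
\item A \emph{smooth} term is convex with an $L_j$-Lipschitz gradient, $0<L_j<\infty$.
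\item A \emph{Lipschitz} term is convex and $M_j$-Lipschitz, $0<M_j<\infty$.
\item A \emph{general} term is closed, proper and convex.
\end{itemize}
For the last two types we put $L_j=\infty$ and $1/L_j=0$.
Given $R>0$, the \emph{error} of a point $\hat x$ is
\begin{equation}\label{eq:err}
F(\hat x)-\min_{\nm{x}\le R}F(x),
\end{equation}
and we consider only instances for which this minimum is finite.
If $F$ has a minimizer in the ball, \eqref{eq:err} is the usual gap $F(\hat x)-F^\star$.

\subsubsection{Calls and schedules}
A \emph{call} on $f_j$ with input $z\in\RR^d$ and step size $s\ge0$ returns $(y,f_j(y),G)$, where
\[
y=z-sG,\qquad G\in\partial f_j(y).
\]
In an \emph{explicit} call $s=0$. In an \emph{implicit} call the method chooses $s$ freely.
General terms admit only implicit calls with $s>0$.
If $s=0$ and the subgradient is not unique, the one of least norm is returned; our upper bounds hold for any choice.

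\begin{definition}[Schedule]\label{def:sch}
A \emph{schedule} is a list of $N\ge1$ calls, numbered in the order in which they are answered.
For call $k$ it specifies the term $i(k)$, whether the call is explicit or implicit, and an integer $0\le\tau_k<k$.
The input and step size of call $k$ may depend only on the answers $1,\dots,\tau_k$.
We require the following.
\begin{itemize}
\item[(S1)] If $k'<k$ and $i(k')=i(k)$, then $k'\le\tau_k$.
\item[(S2)] If call $k$ is implicit, then $\tau_k=k-1$.
\item[(S3)] If $m=1$ and $\mu=0$, then all calls are explicit.
\end{itemize}
\end{definition}

The case excluded by (S3) is trivial, since one long implicit step makes the error arbitrarily small.
A \emph{method} chooses the inputs, the step sizes and the output $\hat x$ as measurable functions of the available answers and a random seed.
It is a \emph{fixed-step method} if its step sizes are constants and its inputs and output are linear combinations of the available vectors $G$, with coefficients independent of the instance and of $d$.

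Schedules describe the calls made by proximal gradient, Douglas--Rachford and three-operator splitting, by cyclic incremental methods, and by gradient sliding.
They also describe parallel or asynchronous gradient workers with known timing.

\subsubsection{Weak discrete gradients and splitting}
A weak discrete gradient~\cite{USM23} is a consistent approximation $\overline\nabla f$ of the gradient that satisfies
\begin{equation}\label{eq:wdg}
f(y)-f(x)\le\ip{\overline\nabla f(y,z)}{y-x}+\alpha\nm{y-z}^2-\beta\nm{z-x}^2-\gamma\nm{y-x}^2 .
\end{equation}
For the explicit Euler, implicit Euler and midpoint choices, the step $y=z-h\overline\nabla f(y,z)$ is one call with $s=0$, $h$ and $h/2$, respectively.

We use \eqref{eq:wdg} for a modified objective, where it has no error term.
For a smooth term, $f_j^*-\nm{\cdot}^2/(2L_j)$ is closed and convex~\cite[Theorem~18.15]{BC17}. Let $\Phi_j$ be its conjugate. Then
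\begin{equation}\label{eq:env}
f_j(x)=\min_w\Big\{\Phi_j(w)+\frac{L_j}{2}\nm{x-w}^2\Big\},\qquad f_j^*=\Phi_j^*+\frac{\nm{\cdot}^2}{2L_j}.
\end{equation}
Conversely, \eqref{eq:env} turns every closed proper convex $\Phi_j$ into a smooth term.
For the other types let $\Phi_j=f_j$. In all cases, the answer to a call is described by
\begin{equation}\label{eq:omega}
\begin{gathered}
\omega:=y-G/L_j=z-(s+1/L_j)G,\qquad G\in\partial\Phi_j(\omega),\\
f_j(y)=\Phi_j(\omega)+\nm{G}^2/(2L_j).
\end{gathered}
\end{equation}
Thus every call gives \eqref{eq:wdg} for $\Phi_j$ at $\omega$, with $\alpha=\beta=\gamma=0$.

\subsection{Prior works}

\para{Performance estimation and design.}
The worst case of a \emph{given} fixed-step method is the value of a semidefinite program~\cite{DTe14,THG17}.
Optimizing the method is then posed as a nonconvex problem, which has been attacked by branch and bound~\cite{DVR24}.
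For a single function, Drori and Taylor~\cite{DT20} extract methods from the multipliers of a convex program, and Scherer and Ebenbauer~\cite{SE21} give a convex synthesis for linear rates.

\para{Exact minimax estimates.}
These have been obtained one problem class at a time.
For a single function they include the Lipschitz case~\cite{DTe16}, the smooth case~\cite{KF16,D17}, and the distance to the solution in the strongly convex case~\cite{DT22,TD23}.
Recent work on function values in the strongly convex case is reviewed in~\cite{LY26}, and families of optimal methods are studied in~\cite{GJP26,ZG26}.
Closest to this paper are two results for a smooth term plus a general term.
OptISTA~\cite{JDR23} is exactly optimal for function values when $\mu=0$, and Prox-ITEM~\cite{UBDT26} is exactly optimal among span-based methods for the distance when $\mu>0$.

\para{Splitting with several terms.}
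The linear rate of Peaceman--Rachford splitting is optimized in~\cite{BR26}.
Sliding methods~\cite{L16,KB24} call different terms at different rates, and lower bounds for finite sums and for parallel schedules appear in~\cite{WS16,WW18}. These complexity bounds hold up to constant or logarithmic factors.

\subsection{Contributions}
Our main result is a minimax theorem for all schedules in Definition~\ref{def:sch}.
The least dimension-free worst-case value of \eqref{eq:err}, over all methods that follow the schedule, is the value $\EE$ of a semidefinite program with $O(N+m)$ variables and $N+1$ blocks of order at most $3m+2$.
Any solution of the program gives a fixed-step method with error at most $\EE$ (Theorem~\ref{thm:upper}).
No method, even a randomized one, has a better guarantee in high dimension (Theorem~\ref{thm:lower}).
In this setting, therefore, designing an optimal splitting method is a convex problem, and fixed-step methods lose nothing.

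Theorems~\ref{thm:pg} and~\ref{thm:imp} evaluate the program in two cases. The first contains the OptISTA constant and extends it to $\mu>0$. The second treats proximal steps on any number of smooth terms.

Several ideas are borrowed.
The method is an estimate sequence in the sense of Nesterov~\cite{N18}, with a lower model of the kind introduced by Fitzpatrick~\cite{F88}.
Passing from multipliers to methods follows~\cite{DT20}.
The hard instances are envelopes of maxima of affine functions, as in~\cite{D17,DT22}, and are hidden by a random rotation, as in~\cite{WS16}.
What is new is that one program governs both sides, for any number of terms and every schedule.

\section{The design program and the abstract splitting method}\label{sec:frame}

\subsection{The design program}
The unknowns are nonnegative numbers: $C$; three numbers $a_k,\lambda_k,\chi_k$ for each call; and one number $\hat\chi_j$ for each term.
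We fix $\chi_k=\hat\chi_j=0$ unless the term concerned is Lipschitz.
For each \emph{stage} $l=1,\dots,N+1$ put
\[
A_{j,l}=\sum_{k<l,\ i(k)=j}a_k,\qquad
X_{j,l}=\hat\chi_j+\sum_{\tau_k\ge l,\ i(k)=j}\chi_k,
\]
and let $B_k=A_{i(k),k+1}$.
We call $A_{j,l}$ the \emph{weight} of term $j$.
Call $k$ is \emph{pending} in stage $l$ if $\tau_k<l\le k$. By (S1), each term has at most one pending call.

Define a quadratic form in real variables $x,g_j,w_j,q_k$ by
\begin{equation}\label{eq:Q}
\begin{split}
Q_l={}&\Big(C+\frac\mu2\Big)x^2+\sum_{j}\Big[\frac{L_j}{2}(x-w_j)^2+\frac{g_j^2}{2L_j}+(1-A_{j,l})g_jw_j+X_{j,l}g_j^2\Big]\\
&+\sum_{k\text{ pending}}\Big[(q_k-g_{i(k)})(a_kw_{i(k)}+\lambda_kq_k)+\chi_kq_k^2\Big].
\end{split}
\end{equation}
Throughout, if $L_j=\infty$, then $w_j$ means $x$ and the summands containing $L_j$ are omitted.

\begin{definition}[Design program]
Minimize
\begin{equation}\label{eq:obj}
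CR^2+\sum_kM_{i(k)}^2\chi_k+\sum_jM_j^2\hat\chi_j,
\end{equation}
where the sums concern Lipschitz terms, subject to:
\begin{itemize}
\item[(D1)] $B_k\le1$ for all calls, and $\lambda_k\le B_k/L_{i(k)}$ for explicit calls;
\item[(D2)] for $l\le N$, $\;Q_l+\frac\mu2v^2\ge0$ whenever $\sum_jg_j+\mu v=0$, where $v$ is one more real variable;
\item[(D3)] $Q_{N+1}\ge0$ everywhere.
\end{itemize}
Its value is denoted by $\EE$, with $\EE=\infty$ if it is infeasible.
\end{definition}

The coefficients of \eqref{eq:Q} are affine in the unknowns, so this is a semidefinite program.
A feasible point might seem to ask for a negative step size on a smooth term. The next lemma rules this out, and it is the reason that ordinary gradient calls attain the lower bound.

\begin{lemma}\label{lem:norm}
Every feasible point can be modified, keeping $C$, the $a_k$ and the value of \eqref{eq:obj}, so that for all $k$
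\begin{equation}\label{eq:norm}
\lambda_k\ge a_k/L_{i(k)},\qquad\text{and}\qquad \lambda_k=\chi_k=0\ \text{ if }a_k=0 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:end}
Let $k$ be an implicit call on a smooth or general term, and fix all unknowns except $\lambda_k$.
Then {\rm(D2)} holds in stage $k$ for some $\lambda_k\ge0$ if and only if it holds there on the two subspaces $q_k=g_{i(k)}$ and $q_k=0$.
\end{lemma}

On these subspaces the call disappears from \eqref{eq:Q}, and its term has the weight before and after the call, respectively.
Both lemmas are proved in Appendix~\ref{app:lem}.

\subsection{The abstract splitting method}
Take a feasible point satisfying \eqref{eq:norm}. Calls with $a_k=0$ are ignored.
For any other call, with $j=i(k)$, put
\[
t_k=\begin{cases}\min\{B_k,L_j\lambda_k\}&\text{if }L_j<\infty,\\ B_k&\text{if }L_j=\infty,\end{cases}
\qquad s_k=\frac{\lambda_k}{t_k}-\frac1{L_j}.
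\]
Then $a_k\le t_k\le B_k$ and $s_k\ge0$, and $s_k=0$ for explicit calls.
For a general term $s_k>0$, since otherwise $Q_k$ would be a nonconstant affine function of $q_k$ at $x=1$.

For each term the method stores numbers $A_j,X_j$ and vectors $u_j,\bar w_j$.
Initially $X_j=\hat\chi_j+\sum_{i(k)=j}\chi_k$ and the others are zero.
They define the \emph{model}, a function of vector variables $x,v,g_j,w_j,q_k$:
\[
\MM=\Big(C+\frac\mu2\Big)\nm x^2+\frac\mu2\nm v^2+\sum_j\Theta_j+\sum_{k\text{ issued, unanswered}}\Pi_k ,
\]
where, with $j=i(k)$ in the last line,
\begin{align*}
\Theta_j={}&\frac{L_j}2\nm{x-w_j}^2+\frac{\nm{g_j}^2}{2L_j}+(1-A_j)\ip{g_j}{w_j}+X_j\nm{g_j}^2\\
&+\ip{u_j}{w_j}+A_j\ip{g_j}{\bar w_j},\\
\Pi_k={}&\ip{q_k-g_j}{a_kw_j+\lambda_kq_k+(t_k-a_k)\bar w_j-t_kz_k}+\chi_k\nm{q_k}^2 .
\end{align*}
For $l=0,1,\dots,N$, the method does the following.
\begin{enumerate}
\item Find the least-norm minimizer of $\MM$ subject to $\sum_jg_j+\mu v=0$, and mark its components by $^\circ$.
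If $l=N$, output the gradient $\hat x$ of $\Theta_1$ with respect to $g_1$ at this point, and stop.
\item For each $k$ with $\tau_k=l$, and $j=i(k)$, subtract $\chi_k$ from $X_j$ and issue call $k$ with step size $s_k$ and input $z_k$ given by
\begin{equation}\label{eq:z}
t_kz_k=a_kw_j^\circ+(t_k-a_k)\bar w_j+(\lambda_k+2\chi_k)g_j^\circ .
\end{equation}
\item Receive the answer to call $k=l+1$. With $j=i(k)$, and $G_k,\omega_k$ as in \eqref{eq:omega}, update
\[
A_j\leftarrow B_k,\qquad u_j\leftarrow u_j+a_kG_k,\qquad \bar w_j\leftarrow\bar w_j+\frac{t_k}{B_k}(\omega_k-\bar w_j).
\]
\end{enumerate}
Step~1 is a linear system of order $O(m)$, whose scalar matrix does not depend on the instance and acts on each coordinate separately.
Hence this is a fixed-step method that stores $O(m)$ vectors.

\section{Exact convergence estimates}\label{sec:rates}

The proofs for this section are in Appendices~\ref{app:upper}--\ref{app:ex}.

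\subsection{For arbitrary schedules}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix a schedule and a feasible point of the design program satisfying \eqref{eq:norm}.
In every dimension and for every instance, the abstract method is well defined, and its output satisfies
\[
F(\hat x)\le F(x)+C\nm x^2+\sum_kM_{i(k)}^2\chi_k+\sum_jM_j^2\hat\chi_j\qquad\text{for all }x\in\RR^d .
\]
In particular, its error is at most \eqref{eq:obj}.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a schedule. If $\EE<\infty$, the design program has a minimizer.
For every real $E<\EE$ there is $d_0$ such that, for $d\ge d_0$, every method following the schedule has expected error at least $E$ on some instance.
If there is a general term, the instance can be chosen so that $F$ has a minimizer of norm at most $R$.
\end{theorem}

Together with Lemma~\ref{lem:norm}, these theorems show that $\EE$ is the exact dimension-free minimax error and that, when finite, it is attained by a fixed-step method.

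\begin{remark}
Take one Lipschitz term, $\mu=0$ and $N$ explicit calls.
Conditions (D2) and (D3) read $4C\chi_k\ge a_k^2$ and $4C\hat\chi_1\ge(1-\sum_ka_k)^2$.
The optimum has $a_k=1/(N+1)$, and $\EE=M_1R/\sqrt{N+1}$, in agreement with~\cite{DTe16}.
\end{remark}

\subsection{For the proximal gradient schedule}

\begin{theorem}\label{thm:pg}
Let $f_1$ be smooth with constant $L$, let $f_2$ be general, and put $\theta=\mu/(L+\mu)$.
Let the schedule consist of $n$ repetitions of an explicit call on $f_1$ followed by an implicit call on $f_2$, without delays.
There is a unique $\rho\in(\theta,1)$ for which the equations
\begin{equation}\label{eq:rec}
\frac{(A_k-A_{k-1})^2}{A_k}+\frac{\theta(2-A_{k-1}-A_k)^2}{2-\theta A_k}=2\rho\quad(1\le k\le n),\qquad(1-A_n)^2=\rho
\end{equation}
have a solution $0=A_0<A_1<\dots<A_n<1$, and
\[
\EE=\Big(\frac{L\rho}{1-\rho}-\mu\Big)\frac{R^2}{2}.
\]
\end{theorem}

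\begin{remark}
For $\mu=0$, define $\vartheta_0=1$, $\vartheta_k^2-\vartheta_k=\vartheta_{k-1}^2$ for $0<k<n$, and $\vartheta_n^2-\vartheta_n=2\vartheta_{n-1}^2$, taking positive roots.
Then $A_k=2\rho\vartheta_{k-1}^2$ and $\rho=\vartheta_n^{-2}$. So $\EE=LR^2/(2(\vartheta_n^2-1))$, the constant of OptISTA~\cite{JDR23}.
For $\mu>0$, the theorem is a function-value counterpart of~\cite{UBDT26}.
\end{remark}

\subsection{For schedules of implicit calls}

\begin{theorem}\label{thm:imp}
Let $\mu=0$, let all $m\ge2$ terms be smooth, and let all calls be implicit. Put
\[
V_l(p)=\sum_jL_j\frac{(A_{j,l}-p)^2}{A_{j,l}(2-A_{j,l})},
\]
with $0/0=0$ and $b/0=\infty$ for $b>0$. Then
\begin{equation}\label{eq:var}
\EE=\frac{R^2}{2}\min_{a}\ \max\Big\{\max_{l\le N}\min_{p\in\RR}V_l(p),\ V_{N+1}(1)\Big\},
\end{equation}
where $a$ ranges over all $a_k\ge0$ with $B_k\le1$.
If moreover $L_j=L$ for all $j$ and the terms are called cyclically, then for fixed $m$ and $N\to\infty$,
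\[
\EE=(1+o(1))\,\frac{\pi^2m(m^2-1)}{96}\,\frac{LR^2}{N^2}.
\]
\end{theorem}

Formula \eqref{eq:var} says that each weight must travel from $0$ to nearly $1$, moving only when its term is called. The error is the largest spread of the weights along the way.

\section{Discussions}

\para{Completeness of the Lyapunov argument.}
The proof of Theorem~\ref{thm:upper} shows that the minimum of the model, with suitable additive constants, never decreases.
Each call enters through two uses of the inequality in \eqref{eq:omega} and one use of Jensen's inequality.
By Theorem~\ref{thm:lower}, this one-step argument reaches every dimension-free bound on \eqref{eq:err} that any method with the same schedule can guarantee.
Function values are never used by the method.

\para{The error criterion.}
With a general term present, $\EE$ is also the exact minimax value of $F(\hat x)-F^\star$ under the assumption $\nm{x^\star}\le R$.
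Without one, $\EE$ is an upper bound for that criterion and can be slightly larger.
For one smooth term with $\mu=0$, the two constants have denominators $\vartheta_n^2-1$ and $\vartheta_n^2$; the latter is from~\cite{KF16,D17}.

\para{Methods outside the framework.}
The order of the calls is fixed in advance. Random orders can be faster~\cite{WS16}, and the theorems say nothing about them.
We do not treat delayed implicit calls or overlapping calls on one term.
Nor do we treat the average vector field, Gonzalez and Itoh--Abe discrete gradients, which are not single calls.
The coefficients of the optimal method depend on the whole schedule and on the problem constants.

\section{Conclusions and perspectives}

For the schedules of Definition~\ref{def:sch}, one semidefinite program gives the exact dimension-free worst-case error, a method attaining it, and, through its dual, the hard instances.
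Two questions remain. One is whether (S2) can be dropped; our proofs use it chiefly in Lemma~\ref{lem:norm}.
The other is whether an exact theory of this kind exists when the method may also choose the next term adaptively.

\appendix

\section{Proofs of lemmas in Section~\ref{sec:frame}}\label{app:lem}

We use the S-lemma~\cite{PT07}. Let $P,Q$ be quadratic forms on a finite-dimensional real space, with $P<0$ somewhere and $Q\ge0$ on $\{P\le0\}$. Then $Q+\lambda P\ge0$ for some $\lambda\ge0$.

For an implicit call $k$ we apply it to $P=q_k(q_k-g_{i(k)})$, on the subspace in (D2).
By (S3), $g_{i(k)}$ does not vanish identically there, so $P<0$ somewhere. Also
\begin{equation}\label{eq:cone}
\{P\le0\}=\{q_k=\eta g_{i(k)}\text{ for some }\eta\in[0,1]\}.
\end{equation}
By (S2), call $k$ is pending only in stage $k$, and it is the only implicit call pending there.

\subsection{Proof of Lemma~\ref{lem:end}}
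Necessity is clear, since $P=0$ on both subspaces.
Conversely, delete $\lambda_kP$ from the form and substitute $q_k=\eta g_{i(k)}$.
As $\chi_k=0$, the result is affine in $\eta$. It is nonnegative for $\eta=0,1$, hence for all $\eta\in[0,1]$.
Now apply \eqref{eq:cone} and the S-lemma. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}
If $a_k=0$, add $\chi_k$ to $\hat\chi_{i(k)}$ and set $\lambda_k=\chi_k=0$.
Where $k$ is pending, the new form is the old one at $q_k=g_{i(k)}$. Earlier forms are unchanged and later forms do not decrease.
We discard these calls from now on.

An explicit call on a Lipschitz term has $\lambda_k=0$. It has $\chi_k>0$, since otherwise the form would be a nonconstant affine function of $q_k$ at $x=1$.
Call a form of the type in (D2) \emph{regular} if each pending call is either of this kind, or is on a smooth term and has $a_k\le L_{i(k)}\lambda_k\le B_k$.

\emph{Claim. Suppose that a form satisfies {\rm(D2)}, and that some $\lambda_k$ on smooth terms are raised to $a_k/L_{i(k)}$. If the new form is regular, it satisfies {\rm(D2)}.}

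By homogeneity and continuity it suffices to consider $x=1$.
Let $h_j(g_j)$ be the minimum, over $w_j$ and $q_k$, of the summands of the new form that belong to term $j$. (For a nonsmooth term $w_j=1$ is fixed.)
If $\mu>0$, put $g_0=\mu v$ and $h_0(g_0)=g_0^2/(2\mu)$, so that the constraint says that the $g_j$ sum to zero.
We first show that
\begin{equation}\label{eq:pass}
h_j\text{ is convex and }0\le h_j'(0)\le1 .
\end{equation}
Drop the indices, and let $A$ be the weight of the term and $B=A+a$.
Without a pending call,
\begin{equation}\label{eq:idle}
h(g)=(1-A)g+\Big(\frac{A(2-A)}{2L}+X\Big)g^2 .
\end{equation}
For a pending call on a Lipschitz term, $h(g)=(1-B)g+Xg^2-a^2/(4\chi)$.
So \eqref{eq:pass} holds in these cases.

For a pending call on a smooth term, put $t=L\lambda\in[a,B]$ and rescale $g$ and $q$ so that $L=1$; this preserves the values of $h'$.
Minimizing over $w$ leaves
\[
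H(g,q)=\sigma-\frac{\sigma^2}{2}+\frac{g^2}{2}+tq(q-g),\qquad\sigma=(1-B)g+aq .
\]
Since $\sigma$ is a convex combination of $g$, $q$ and $0$, we have $\sigma^2\le(1-B)g^2+aq^2$. Hence
\begin{equation}\label{eq:cvx}
g^2-\sigma^2+2tq(q-g)\ge(B-t)g^2+(t-a)q^2+t(q-g)^2\ge0,
\end{equation}
and $H$ and $h$ are convex.
At $g=0$ the minimizer is $q=-a/(2t-a^2)$, which gives
\[
h'(0)=\frac{t(2-2B+a)}{2t-a^2}.
\]
This lies in $[0,1]$ because $a^2\le t(2B-a)$. Thus \eqref{eq:pass} holds.

For a raised call we have $t=a$, and the minimizing $q$ satisfies
\[
q=\frac{(2-B)g-1}{2-a},\qquad q-g=-\frac{1+Ag}{2-a},\qquad h'(g)=(2-B)g-(2-2B+a)q .
\]
So $q(q-g)\ge0$ exactly when $g$ lies in $I=[-1/A,\,1/(2-B)]$, which has no left end if $A=0$.
Moreover $h'=1$ at the right end of $I$ and $h'=-1$ at the left end.

Now take any $g_j$ summing to zero, in the original scale.
Suppose that the variable of a raised call exceeds its interval by $\delta$.
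Decrease it by $\delta$, and move the negative variables toward zero by a total of $\delta$.
The first change lowers $\sum h_j$ by at least $\delta$, and by \eqref{eq:pass} the second raises it by at most $\delta$.
If instead the variable lies below its interval, increase it to the left end and move the positive variables toward zero. Neither change raises $\sum h_j$.

Each interval contains $0$ and all moves are toward $0$, so after finitely many moves every raised call has its variable in its interval.
At the resulting point, with the minimizing $w_j$ and $q_k$, every raised call has $q(q-g)\ge0$.
There the new form is at least the old one, hence nonnegative. Since the moves did not increase the new form, the Claim follows.

To finish, replace $\lambda_k$ by $\max\{\lambda_k,a_k/L_{i(k)}\}$ for all explicit calls. This respects (D1) and does not affect (D3).
The Claim gives (D2) in all stages without an implicit call.

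Consider a stage with an implicit call $k$.
On $q_k=\eta g_{i(k)}$, $\eta\in[0,1]$, the old form with $\lambda_kP$ deleted is nonnegative.
It is a form without call $k$, in which the term has weight $B_k-\eta a_k$ and coefficient $X+\eta^2\chi_k$.
By the Claim it stays nonnegative after the explicit calls are raised.
By \eqref{eq:cone} and the S-lemma, (D2) then holds with some new $\lambda_k\ge0$.
If this is less than $a_k/L_{i(k)}$, raise it by one more use of the Claim. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Step 1: an invariant for each term.}
Introduce numbers $c_j$, initially zero. When call $k$ on $f_j$ is answered, and before $\bar w_j$ is updated, put
\[
b_k=t_k\omega_k-(t_k-a_k)\bar w_j,\qquad c_j\leftarrow c_j-\ip{G_k}{b_k}.
\]
We claim that at all times
\begin{equation}\label{eq:inv}
A_j\Phi_j(w)\ge A_j\Phi_j(\bar w_j)+\ip{u_j}{w}+c_j\qquad\text{for }w\in\operatorname{dom}\Phi_j,
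\end{equation}
where products with the weight $0$ are omitted, and that $\bar w_j\in\operatorname{dom}\Phi_j$ if $A_j>0$.
This holds initially. At an update, add to \eqref{eq:inv} the inequalities
\begin{align*}
a_k\Phi_j(w)&\ge a_k\big[\Phi_j(\omega_k)+\ip{G_k}{w-\omega_k}\big],\\
(t_k-a_k)\Phi_j(\bar w_j)&\ge(t_k-a_k)\big[\Phi_j(\omega_k)+\ip{G_k}{\bar w_j-\omega_k}\big].
\end{align*}
This gives
\[
B_k\Phi_j(w)\ge(B_k-t_k)\Phi_j(\bar w_j)+t_k\Phi_j(\omega_k)+\ip{u_j+a_kG_k}{w}+c_j-\ip{G_k}{b_k}.
\]
Jensen's inequality now gives \eqref{eq:inv} for the updated quantities.

\emph{Step 2: the minimum of the model does not decrease.}
Let
\[
\widetilde\MM=\MM+\sum_jc_j+\sum_{k\text{ answered}}\chi_k\nm{G_k}^2 ,
\]
restricted to $\sum_jg_j+\mu v=0$.
We show by induction that it has a minimizer and a nonnegative minimum.
Scalar inequalities between quadratic forms apply to vectors coordinatewise.
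Initially $\widetilde\MM$ is the form in (D2) for $l=1$, taken at $q_k=g_{i(k)}$. So the origin is a minimizer, with value $0$.

Issuing call $k$ on $f_j$ adds to the model
\[
\ip{q_k-g_j}{a_kw_j+\lambda_kq_k+\chi_k(q_k+g_j)+(t_k-a_k)\bar w_j-t_kz_k}.
\]
By \eqref{eq:z}, both factors vanish at the old minimizer extended by $q_k=g_j^\circ$.
After all calls with $\tau_k=l$ are issued, the extended point is therefore a critical point with the same value.
The quadratic part of the model is now $Q_{l+1}+\frac\mu2v^2$. By (D2), the critical point is a minimizer.

When call $k$ is answered, $A_j\bar w_j$ increases by $b_k$. Hence $\Theta_j+c_j$ increases by
\[
\ip{G_k-g_j}{a_kw_j-b_k}.
\]
By \eqref{eq:omega}, $t_k\omega_k=t_kz_k-\lambda_kG_k$, and by (S1), $\bar w_j$ has not changed since the call was issued.
So this increase, plus $\chi_k\nm{G_k}^2$, equals $\Pi_k$ at $q_k=G_k$.
The new model is thus a restriction of the old one. It is nonnegative, and a quadratic function bounded below attains its minimum.

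\emph{Step 3: the output.}
At the end write $\widetilde\MM=\mathcal N+\frac\mu2\nm v^2$, and regard $\mathcal N$ as a function of unconstrained $x,g_j,w_j$. By (D3), it is convex.
At the constrained minimizer, the multiplier rule says that the gradients of $\mathcal N$ in $x$ and the free $w_j$ vanish, that its gradient in every $g_j$ is $\hat x$, and that $\mu v^\circ=\mu\hat x$.
Therefore, for all values of the variables,
\begin{equation}\label{eq:out}
\mathcal N-\sum_j\ip{\hat x}{g_j}\ge\mathcal N^\circ+\mu\nm{\hat x}^2\ge\frac\mu2\nm{\hat x}^2 .
\end{equation}

We may assume $F(x)<\infty$. Let $w_j$ attain the minimum in \eqref{eq:env} for smooth terms, and let $g_j\in\operatorname{dom}f_j^*$.
By \eqref{eq:inv} and two uses of the Fenchel--Young inequality,
\[
(1-A_j)\ip{g_j}{w_j}+\ip{u_j}{w_j}+A_j\ip{g_j}{\bar w_j}+c_j\le\Phi_j(w_j)+\Phi_j^*(g_j).
\]
Hence $\Theta_j+c_j\le f_j(x)+f_j^*(g_j)+\hat\chi_j\nm{g_j}^2$.
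For a Lipschitz term, $g_j$ and the vectors $G_k$ have norm at most $M_j$.
Insert these bounds into \eqref{eq:out} and use
\[
\inf_{g_j}\{f_j^*(g_j)-\ip{\hat x}{g_j}\}=-f_j(\hat x).
\]
This gives the stated inequality. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The dual problem}
A \emph{configuration} consists of mutually orthogonal finite-dimensional spaces $H_1,\dots,H_{N+1}$, real numbers $r_j,\delta_k$, and a vector in $H_l$ for each variable of stage $l$.
For $l\le N$ these variables include $v$, and the vectors satisfy $\sum_jg_j+\mu v=0$.
We write $x,v,g_j,w_j,q_k$ for the sums of the corresponding vectors over the stages where they occur.

Let $K_l=H_1\oplus\dots\oplus H_l$, with $K_0=\{0\}$, and let $P_l$ be the projection onto $K_l$.
For a call $k$ on $f_j$ put
\[
G_k=P_{\tau_k}g_j+q_k\in K_k,\qquad e_k=\ip{q_k}{G_k-g_j}.
\]
Let $\delta_k^+$ be the number $\delta$ of the next call on $f_j$, or $0$ if there is none.
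We maximize
\[
J=-\frac\mu2\nm v^2-\frac\mu2\nm x^2-\sum_j\Big[\frac{\nm{g_j}^2}{2L_j}+\frac{L_j}{2}\nm{x-w_j}^2+r_j\Big]
\]
under the following constraints, where $j=i(k)$ whenever $k$ appears. The last column names the multipliers.
\[
\begin{array}{ll|l}
\nm x^2\le R^2&&C\\
\ip{g_j}{w_j}\le r_j&&\hat a_j\\
\ip{G_k}{w_j}+\delta_k\le r_j&&a_k\\
0\le\delta_k-\delta_k^+&&\beta_k\\
e_k/L_j\le\delta_k-\delta_k^+&\text{(explicit, smooth)}&L_j\lambda_k\\
e_k\le0&\text{(implicit)}&\lambda_k\\
\nm{G_k}^2\le M_j^2,\quad\nm{g_j}^2\le M_j^2&\text{(Lipschitz)}&\chi_k,\ \hat\chi_j
\end{array}
\]
Everything is affine in $r_j,\delta_k$ and in the Gram matrices of the stages, which range over convex cones.

All constraints can be made strict.
For each implicit call $k$, take in $H_k$ a small $g_{i(k)}\ne0$ and $q_k=g_{i(k)}/2$, and balance it by another $g_j$ or by $v$, using (S3).
Let all other vectors vanish. Then choose the gaps $\delta_k-\delta_k^+$ large, and finally the $r_j$ large.
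Thus Slater's condition holds. Consequently, the supremum $J^*$ equals the value of the Lagrangian dual, which is attained if finite~\cite[Theorem~28.2]{R70}.

We compute this dual.
The Lagrangian is bounded in $r_j$ exactly when $\hat a_j=1-\sum_{i(k)=j}a_k$.
It is bounded in the $\delta_k$ exactly when the total multiplier of each $\delta_k-\delta_k^+$ is $B_k$.
Put $\lambda_k=0$ for explicit calls on Lipschitz terms. Then $\hat a_j\ge0$ and $\beta_k\ge0$ amount to (D1).

The component of $G_k$ in $H_l$ is that of $g_j$ for $l\le\tau_k$, that of $q_k$ while $k$ is pending, and zero afterwards.
So the Lagrangian equals \eqref{eq:obj} minus the sum over $l$ of the forms in (D2) and (D3), evaluated on the vectors in $H_l$.
It is bounded above exactly when (D2) and (D3) hold, and then its supremum is \eqref{eq:obj}.

The dual is therefore the design program. Hence $J^*=\EE$, and the minimum is attained when finite.
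Mixing with the strictly feasible point, we fix a configuration with $J>E$ in which every constraint is strict.

\subsection{The hard instance}
Embed $K_{N+1}$ in $\RR^d$. For each $j$ choose $\kappa_j$ larger than $\nm{g_j}$ and all $\nm{G_k}$ with $i(k)=j$, taking $\kappa_j=M_j$ for Lipschitz terms.
Choose $b>0$ with $\kappa_j\nm{w_j}-b\le r_j$ for all $j$. Define
\[
\Phi_j(w)=\max\Big\{\ip{g_j}{w},\ \max_{i(k)=j}\big(\ip{G_k}{w}+\delta_k\big),\ \kappa_j\nm w-b\Big\}.
\]
For a general term, add the indicator of the ball $\nm w\le R$; then $F$ has a minimizer in that ball.
Let $f_j$ be given by \eqref{eq:env} for smooth terms, and $f_j=\Phi_j$ otherwise. Each term has its declared type.

We have $\Phi_j(w_j)\le r_j$, and $f_j(y)\ge\ip{g_j}{y}-\nm{g_j}^2/(2L_j)$ for all $y$.
Also $\sum_jg_j=-\mu v+g'$ with $g'\in H_{N+1}$.
Since $\frac\mu2\nm y^2-\mu\ip vy\ge-\frac\mu2\nm v^2$, it follows that
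\begin{equation}\label{eq:gap}
F(y)-F(x)\ge J+\ip{g'}{y}\qquad(y\in\RR^d).
\end{equation}
The norm pieces also give
\begin{equation}\label{eq:coer}
F(y)-F(x)\ge\kappa_1\nm y-b',
\end{equation}
with $b'$ independent of $d$.

For a call $k$ on $f_j$, let $\Phi^{(k)}$ be obtained from $\Phi_j$ by deleting the piece $\ip{g_j}{w}$ and the pieces of later calls.

\emph{Claim. For all sufficiently small $\varepsilon>0$, independently of $d$, the following holds. If
\begin{equation}\label{eq:good}
\nm{(P_{N+1}-P_{\tau_k})z}\le\varepsilon\nm{(I-P_{N+1})z},
\end{equation}
then call $k$ with input $z$ and any permitted step size has the same answer for $\Phi^{(k)}$ as for $\Phi_j$.}

Let $(\omega,G)$ be the answer \eqref{eq:omega} for $\Phi^{(k)}$, so that $z=\omega+hG$ with $h=s+1/L_j$.
It suffices to show that each deleted piece is strictly below $\Phi^{(k)}$ at $\omega$, since the two functions then agree near $\omega$.
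There is $\varrho$, independent of $d$, such that the norm piece exceeds all affine pieces when $\nm\omega\ge\varrho$.
So assume $\nm\omega<\varrho$.

The norm piece is inactive at $0$, because $\delta_k>0>-b$. Hence $G$ is a nonnegative multiple of $\omega$ plus $\sum_{k'}\alpha_{k'}G_{k'}$, where $k'\le k$ runs over calls on $f_j$ and $0\le\alpha_{k'}\le1$.
Thus
\[
\omega=\nu\Big(z-h\sum_{k'}\alpha_{k'}G_{k'}\Big)\quad\text{for some }\nu\in(0,1],
\]
and in particular $\nu\nm{(I-P_{N+1})z}\le\varrho$.

Consider a deleted piece with slope $G'$ and constant $\delta'$. We have $\delta'\le\delta_k^+$, and $P_kG'=P_kg_j$ by (S1).
Consequently $G'-G_k$ is orthogonal to $K_{\tau_k}$, which by (S1) contains every $G_{k'}$ with $k'<k$ in the sum. Moreover $\ip{G'-G_k}{G_k}=-e_k$.
With \eqref{eq:good} this gives
\[
\ip{G'-G_k}{\omega}\le\varepsilon\varrho\nm{G'-G_k}+\nu h\alpha_ke_k .
\]
The last summand is at most $\max\{e_k,0\}/L_j$ for an explicit call, and at most $0$ for an implicit call.
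Both bounds are strictly less than $\delta_k-\delta_k^+$.
For small $\varepsilon$, the deleted piece is therefore strictly below the piece of call $k$. This proves the Claim.

\subsection{The random rotation}
Let $U$ be a Haar-distributed orthogonal matrix, independent of the seed, and give the method the terms $f_j\circ U^{-1}$.
Compare this with an auxiliary run in which call $k$ is answered using $\Phi^{(k)}\circ U^{-1}$.
That function is determined by the restriction of $U$ to $K_k$.
By induction, in the auxiliary run the input $z_k$ is determined by the seed and $U|_{K_{\tau_k}}$, and the output $\hat x$ by the seed and $U|_{K_N}$.

Given the seed and $U|_{K_{\tau_k}}$, the component of $U^{-1}z_k$ in $K_{\tau_k}^\perp$ has a rotation-invariant distribution.
Since $\dim K_{N+1}$ is fixed, the probability that $U^{-1}z_k$ violates \eqref{eq:good} tends to $0$ as $d\to\infty$, uniformly over all methods.
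The same holds for $y=U^{-1}\hat x$, with $N$ in place of $\tau_k$.
Outside these $N+1$ events, the Claim shows that the two runs coincide, and $|\ip{g'}{y}|\le\varepsilon\nm{g'}\nm y$.

By \eqref{eq:coer}, there is $\varrho'$, independent of $d$ and $\varepsilon$, such that $F(y)-F(x)\ge J$ when $\nm y\ge\varrho'$.
Together with \eqref{eq:gap} and $\nm x\le R$, this shows that the error is at least $J-\varepsilon\varrho'\nm{g'}$ with probability tending to $1$.
By \eqref{eq:coer} it is always at least $-b'$.
Choose $\varepsilon$ small and then $d$ large. The error averaged over $U$ and the seed exceeds $E$, so some fixed $U$ gives the required instance. \qed

\section{Proofs of Theorems~\ref{thm:pg} and~\ref{thm:imp}}\label{app:ex}

\subsection{Proof of Theorem~\ref{thm:pg}}
By scaling, let $L=1$. For $0\le A\le B\le1$ put
\[
D(A,B)=\frac{(B-A)^2}{B}+\frac{\theta(2-A-B)^2}{2-\theta B},\qquad D(0,0)=2\theta .
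\]
This function is convex in $B$ and nonincreasing in $A$, and
\begin{equation}\label{eq:D0}
D(A,A)\le2\theta,\qquad D(0,B)=2-\frac{2(1-\theta)(2-B)}{2-\theta B}.
\end{equation}

\emph{Existence of a solution.}
For $\rho\in(\theta,1)$, let $A_k(\rho)$ be the largest $B\le1$ with $D(A_{k-1}(\rho),B)\le2\rho$, starting from $A_0=0$.
By convexity and $D(A,A)<2\rho$, it depends continuously on $\rho$.
By \eqref{eq:D0}, $A_n(\rho)\to0$ as $\rho\downarrow\theta$, and $A_n(\rho)=1$ for $\rho$ near $1$.
So $(1-A_n(\rho))^2=\rho$ for some $\rho$. There $A_n<1$, and \eqref{eq:rec} holds.

We show that any solution of \eqref{eq:rec} gives the stated value of $\EE$. This also proves uniqueness.

\emph{The form of an explicit stage.}
Let the call move the weight of $f_1$ from $A$ to $B=A+a$, write $t$ for its $\lambda$, and let $1-p$ be the weight of $f_2$.
Write $g,w$ for $g_1,w_1$, and eliminate $g_2=-g-\mu v$. Twice the form in (D2) is
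\begin{equation}\label{eq:pgform}
(2C+\mu)x^2+(x-w)^2+2\sigma w+g^2+2tq(q-g)+\mu v^2-2px(g+\mu v),
\end{equation}
with $\sigma=(1-B)g+aq$. Put $\rho_C=(2C+\mu)/(2C+\mu+1)\ge\theta$.
For $t>0$ and fixed $w$, the minimum on the subspace $g+\mu v=0$ is attained at
\begin{equation}\label{eq:crit}
x=(1-\rho_C)w,\qquad g=-\frac{\theta(2-A-B)}{2-\theta t}\,w,\qquad q=\frac g2-\frac{aw}{2t},
\end{equation}
and it equals
\begin{equation}\label{eq:pgmin}
\frac{w^2}{2}\Big(2\rho_C-\frac{a^2}{t}-\frac{\theta(2-A-B)^2}{2-\theta t}\Big).
\end{equation}

\emph{Lower bound on $\EE$.}
Take a feasible point satisfying \eqref{eq:norm}. We claim that $D(A,B)\le2\rho_C$ for each explicit call.
For $a=0$ this follows from \eqref{eq:D0}, so let $a>0$.
The bracket in \eqref{eq:pgmin} is nonnegative, and is nondecreasing in $t$ as long as $\theta t(1-A)\le a$.
This proves the claim if $\theta B(1-A)\le a$.
Otherwise $B$ lies between $A$ and $B'=A/(1-\theta+\theta A)$.
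Since $D(A,B')=2\theta(1-A)^2$, convexity gives $D(A,B)\le2\theta\le2\rho_C$.

Suppose that $\rho_C<\rho$. By induction, using the monotonicity and convexity of $D$, the weight $A_k'$ of $f_1$ after $k$ explicit calls is at most $A_k$.
But (D3) with $g_2=0$ requires $(1-A_n')^2\le\rho_C$, contradicting $(1-A_n)^2=\rho$.
Hence $\rho_C\ge\rho$.

\emph{Upper bound on $\EE$.}
Choose $C$ with $\rho_C=\rho$, and put
\[
p_k=\frac{1-\theta}{1-\rho}\cdot\frac{2-A_{k-1}-A_k}{2-\theta A_k}\quad(1\le k\le n),\qquad p_{n+1}=0 .
\]
This sequence is decreasing, and $p_1=1$ by \eqref{eq:D0}.
Let the $k$th explicit call have $A=A_{k-1}$ and $B=t=A_k$. Let the $k$th implicit call move the weight of $f_2$ from $1-p_k$ to $1-p_{k+1}$.

At $x=1$, the function \eqref{eq:pgform} is convex in the other variables by \eqref{eq:cvx}.
Substitution shows that \eqref{eq:crit}, with $w=1/(1-\rho)$ and $v=p=p_k$, is a critical point and satisfies $g+\mu v=0$.
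Its value is zero by \eqref{eq:pgmin} and \eqref{eq:rec}. So (D2) holds in the explicit stages.

Condition (D3) reduces to $\rho w^2+2(1-A_n)gw+g^2\ge0$, which holds.
For the $k$th implicit call we use Lemma~\ref{lem:end}.
The form before the call is that of the preceding explicit stage at $q=0$.
The form after it is that of the next explicit stage at $q=g$ if $k<n$, and is nonnegative by (D3) if $k=n$.
Thus $C$ is feasible, and $\EE=CR^2$ with $2C+\mu=\rho/(1-\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:imp}}
By Lemma~\ref{lem:end}, it suffices to examine forms without pending calls.
By \eqref{eq:idle}, at $x=1$ such a form reduces to
\[
C+\sum_j\Big[(1-A_{j,l})g_j+\frac{A_{j,l}(2-A_{j,l})}{2L_j}g_j^2\Big].
\]
Using the multiplier $1-p$, its infimum subject to $\sum_jg_j=0$ is $C-\frac12\min_pV_l(p)$.
Its unconstrained infimum is $C-\frac12V_l(1)$. This proves \eqref{eq:var}.

For the cyclic schedule put $S=m(m^2-1)/12$ and $1-A_{j,l}=\cos\phi_{j,l}$, with $\phi_{j,l}\in[0,\pi/2]$. Then
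\[
W_l:=\frac1L\min_pV_l(p)=\min_{\psi}\sum_j\frac{(\cos\phi_{j,l}-\cos\psi)^2}{\sin^2\phi_{j,l}},
\]
and the minimizing $\psi$ can be taken between the smallest and the largest angle.
Let $W$ be the optimal min--max value in \eqref{eq:var}, divided by $L$. We must show that $N^2W\to S\pi^2/4$.

Three facts follow from the formula for $W_l$. Write $\bar\phi_l$ for the mean angle.
\begin{itemize}
\item[(a)] Taking $\psi=\min_j\phi_{j,l}$ gives $W_l\le\sum_j(\phi_{j,l}-\psi)^2$.
\item[(b)] If $W_l\to0$, the differences between the angles tend to $0$.
\item[(c)] If these differences tend to $0$ and all angles exceed a fixed positive number, then $W_l=(1+o(1))\sum_j(\phi_{j,l}-\bar\phi_l)^2$, uniformly.
\end{itemize}
Fix a small $\eta>0$.

\emph{Upper bound.}
Take a nondecreasing $C^1$ function $\Psi$ on $\RR$ that equals $0$ on a neighborhood of $(-\infty,0]$ and $\pi/2$ on a neighborhood of $[1,\infty)$, with $\Psi'\le\pi/2+\eta$.
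Let call $k$ move its angle to $\Psi(k/N)$.
For large $N$ we have $V_{N+1}(1)=0$, and the angles in each stage are the values of $\Psi$ at $m$ consecutive grid points.
Where $\Psi$ is below a sufficiently small fixed threshold, $\Psi'$ is small by uniform continuity, and (a) gives $N^2W_l\le S\pi^2/4$.
Elsewhere (c) gives $N^2W_l=S\,\Psi'(l/N)^2+o(1)$.
Hence $\limsup N^2W\le S(\pi/2+\eta)^2$.

\emph{Lower bound.}
Take optimal weights. Since $W\to0$, the final angles tend to $\pi/2$.
Let $l_0$ be the first stage in which all angles are at least $\eta$.
Only one angle moves at a time and $m\ge2$, so by (b) all angles in stage $l_0$ equal $\eta+o(1)$.

Number the terms so that $i(k)\equiv k\pmod m$, and let $n_{j,l}\in\{0,\dots,m-1\}$ be congruent to $l-1-j$. Put
\[
Z_l=\sum_j\frac{n_{j,l}(m-n_{j,l})}{2}\,\phi_{j,l}.
\]
The coefficients sum to $S$, and the angle that has just moved has coefficient $0$. Therefore
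\[
Z_{l+1}-Z_l=\sum_j\Big(\frac{m-1}{2}-n_{j,l}\Big)\phi_{j,l}.
\]
These coefficients sum to $0$ and their squares sum to $S$.
By the Cauchy--Schwarz inequality and (c), the increment is at most $(1+o(1))\sqrt{SW}$ for $l\ge l_0$.
Summing from $l_0$ to $N$ gives
\[
S\Big(\frac\pi2-\eta-o(1)\Big)\le(1+o(1))\,N\sqrt{SW}.
\]
Letting $\eta\downarrow0$ in both bounds yields $N^2W\to S\pi^2/4$. Since $\EE=LR^2W/2$, the theorem follows. \qed

\end{document}
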